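# Minimax Bregman Rates for Statistical Inverse Problems on Non-Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical inverse learning recovers an unknown element from noisy values of its image under a linear operator, observed at $m$ random points. We study this problem on an arbitrary Banach space, with a continuous convex penalty and the loss $|t|^p$, $p>1$. The approximation error of Tikhonov regularization is assumed to be $O(\lambda^\beta)$ in norm. We determine the minimax rate in the Bregman distance for every $p$ and every nondegenerate $\beta$. If the Rademacher complexity is $O(m^{-1/2})$, this rate is $m^{-\beta/2}$ for $p=2$ and $m^{-\frac\beta2\max\{\frac1{1+\beta},\frac{p-1}p\}}$ for $p\ne2$. A constrained estimator attains it without knowing $\beta$. The exact worst-case rate of Tikhonov regularization is $m^{-\beta/(2+2\beta)}$. All these rates are faster than the rate $m^{-\beta/(2(p+1+\beta))}$ stated by Joseph and Rajan. We also show that no uniform rate holds without a restriction on the complexity.

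**Keywords:** Inverse problem · Statistical learning · Bregman distance · Minimax rate · Regularization

## 1 Introduction

A linear inverse problem asks for the solution of $Au=g$ when $g$ is known only approximately. If $A$ has no continuous inverse, small errors in $g$ can cause large errors in $u$. Tikhonov regularization restores stability by adding a penalty $\lambda\Omega(u)$ to the data misfit. For nonsmooth penalties on Banach spaces, its error is usually measured by the Bregman distance of $\Omega$ [17].

In the statistical version, the data are $m$ independent pairs $(x_i,y_i)$ with an unknown distribution $\rho$. The target $u_\rho$ minimizes the risk $\int|y-(Au)(x)|^p\,d\rho$. For the square loss on Hilbert spaces, Blanchard and Mücke [2] found the optimal rates. Bubba, Burger, Helin and Ratti [3] proved upper bounds in the symmetric Bregman distance for the square loss and homogeneous penalties of degree greater than one. Rastogi, Bubba, Helin and Ratti [15] obtained minimax rates in $\ell^1$ for the square loss, under a variational source condition and an effective dimension bound. Uniformly convex spaces are treated in [12].

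The closest work is that of Joseph and Rajan [13], who allow any Banach space, any continuous convex penalty and any $p>1$. They assume that the population Tikhonov solution lies within $c_\beta\lambda^\beta$ of $u_\rho$. For the norm penalty, their Theorems 1 and 2 state a Bregman error of order
$$\lambda^\beta+\frac1{\lambda^{p+1}\sqrt m},\tag{1}$$
which gives the rate $m^{-\beta/(2(p+1+\beta))}$. They leave the optimal rate open.

We determine that rate. First, the bound (1) needs a correction. Its proof applies Hoeffding's inequality to a function that depends on the sample, and Theorem 3 below shows that it is false in the stated generality. Our bounds therefore involve a number $\varepsilon$ that dominates the Rademacher complexity. In the usual examples, $\varepsilon$ has order $m^{-1/2}$.

We replace (1) by $\lambda^\beta+\varepsilon/\lambda$ and prove that the resulting rate is exact for Tikhonov regularization. We then show that a constrained estimator can be faster, and that no estimator improves on it. For $p=2$, $\beta=1$ and $\varepsilon\asymp m^{-1/2}$, the rate stated in [13] is $m^{-1/8}$, the Tikhonov rate is $m^{-1/4}$, and the minimax rate is $m^{-1/2}$.

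Several ingredients are known.

- Bounding the Bregman distance by the defect of the Tikhonov functional is a technique from the deterministic theory [11].
- The constrained estimator is a version of the Dantzig selector [5, 6] for $p\ge2$, and of the residual method [10] for $p<2$. Frick, Marnitz and Munk [9] proved Bregman rates for related estimators under a source condition and white noise.
- Uniform convergence of gradients through vector contraction appears in [8].
- Hiding a coefficient behind an unknown design is an idea from semiparametric statistics [4, 16]. We use it with the standard mixture method [18].

The new steps are an approximate symmetry of the risk gradient (Lemma 6), which turns the norm approximation condition into a faster rate, and the construction showing that this rate is exact (Lemma 7).

Section 2 gives the setting and assumptions. Section 3 states the results, and Section 4 proves them. Section 5 works out an example, and Section 6 concludes.

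## 2 Problem setting

Let $(B_1,\|\cdot\|)$ be a real Banach space with dual norm $\|\cdot\|_*$. Write $U_R$ for its closed ball of radius $R$ about the origin. Let $A$ be an injective linear map from $B_1$ into the real functions on a metric space $X$, and put $S_x(u)=(Au)(x)$.

The sample $z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $Z=X\times[-M,M]$. For $p>1$, define
$$\mathcal E_\rho(u)=\int_Z|y-(Au)(x)|^p\,d\rho,\qquad \mathcal E_z(u)=\frac1m\sum_{i=1}^m|y_i-(Au)(x_i)|^p.$$
Let $u_\rho$ be a minimizer of $\mathcal E_\rho$. As in [13], $Au_\rho$ need not minimize the risk among all functions.

Given a continuous convex $\Omega:B_1\to\mathbb R$ and $\lambda>0$, let $u_\rho^\lambda$ and $u_z^\lambda$ denote minimizers of
$$J_\rho=\mathcal E_\rho+\lambda\Omega\qquad\text{and}\qquad J_z=\mathcal E_z+\lambda\Omega.$$
The approximation error is $d_\lambda=\|u_\rho^\lambda-u_\rho\|$.

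### 2.1 Definitions and basic results

**Definition 1 (Bregman distance).** For a subgradient $\xi\in\partial\Omega(u)$, put
$$D_\Omega^\xi(v,u)=\Omega(v)-\Omega(u)-\langle v-u,\xi\rangle.$$

If $\Omega=\|\cdot\|$, then $\langle u,\xi\rangle=\|u\|$, and hence
$$D_\Omega^\xi(v,u)=\|v\|-\langle v,\xi\rangle,\qquad\|\xi\|_*\le1.\tag{2}$$

**Definition 2 (Estimator).** An estimator is a map $z\mapsto(\hat u,\hat\xi)$ with $\hat\xi\in\partial\Omega(\hat u)$. Its error is $D_\Omega^{\hat\xi}(u_\rho,\hat u)$.

Let $\psi(t)=p|t|^{p-1}\operatorname{sgn}t$. Under (A1) below, dominated convergence gives the Gâteaux derivative
$$\langle v,\nabla\mathcal E_\rho(u)\rangle=\int_Z\psi\big((Au)(x)-y\big)(Av)(x)\,d\rho,$$
and likewise for $\mathcal E_z$. The optimality conditions are $\nabla\mathcal E_\rho(u_\rho)=0$ and
$$\xi_\rho^\lambda:=-\lambda^{-1}\nabla\mathcal E_\rho(u_\rho^\lambda)\in\partial\Omega(u_\rho^\lambda),\qquad \xi_z^\lambda:=-\lambda^{-1}\nabla\mathcal E_z(u_z^\lambda)\in\partial\Omega(u_z^\lambda).\tag{3}$$
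The pair $(u_z^\lambda,\xi_z^\lambda)$ is the Tikhonov estimator studied in [13].

**Definition 3 (Rademacher complexity).** With independent uniform signs $\tau_i$, independent of the sample, put
$$\mathcal R_m=\mathbb E\Big\|\frac1m\sum_{i=1}^m\tau_iS_{x_i}\Big\|_*.$$

Under (A1), $\mathcal R_m=O(m^{-1/2})$ if $B_1^*$ has type 2. The same holds for any $B_1$ if $A$ maps it boundedly into a reproducing kernel Hilbert space with bounded kernel.

### 2.2 Assumptions

**(A1)** $\|S_x\|_*\le k$ for all $x$, and each $Au$ is measurable.

To make suprema measurable, we also assume that $A(U_1)$ has a countable subset that is sequentially dense for pointwise convergence. This is automatic when $B_1$ is separable.

**(A2)** For every $\lambda>0$ there is a minimizer $u_\rho^\lambda$ with $d_\lambda\le c_\beta\lambda^\beta$. Here
$$0<\beta\le\bar\beta:=\max\{1,1/(p-1)\}.$$

Larger values of $\beta$ are degenerate. Indeed, $\psi$ is Hölder continuous of order $1/\bar\beta$ on bounded sets, so $\lambda\|\xi_\rho^\lambda\|_*=O(\lambda^{\beta/\bar\beta})$ as $\lambda\to0$. If $\beta>\bar\beta$, then $\xi_\rho^\lambda\to0$, and $u_\rho$ minimizes $\Omega$ itself.

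**(B)** The set $\{u:\Omega(u)\le\Omega(u_\rho)+1\}$ is contained in $U_R$.

This follows, for some $R$, from weak or weak* precompactness of the sublevel sets. Let $L$ bound the norm of some subgradient of $\Omega$ at $u_\rho$. For the norm penalty one can take $R=\|u_\rho\|+1$ and $L=1$.

Since $u_\rho^\lambda$ minimizes $J_\rho$ and $u_\rho$ minimizes $\mathcal E_\rho$,
$$J_\rho(u_\rho)-J_\rho(u)\le\lambda\big(\Omega(u_\rho)-\Omega(u_\rho^\lambda)\big)\le\lambda Ld_\lambda\qquad\text{for all }u\in B_1.\tag{4}$$

## 3 Main results

For the upper bounds, fix $\delta\in(0,1)$ and a number
$$\varepsilon\ge\mathcal R_m+k\sqrt{\ln(2/\delta)/m}.$$
Put $T=M+kR$, $K_1=6pRT^{p-1}$ and $K_2=4p^2T^{p-1}$. We begin with Tikhonov regularization.

**Theorem 1.** *Assume (A1), (A2) and (B). With probability at least $1-\delta$, for all $\lambda>K_1\varepsilon$ and all minimizers $u_z^\lambda$,*
$$D_\Omega^{\xi_z^\lambda}(u_\rho,u_z^\lambda)\le Lc_\beta\lambda^\beta+\frac{K_1\varepsilon}{\lambda}.$$
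*In particular, if $K_1\varepsilon^{\beta/(1+\beta)}<1$, the choice $\lambda=\varepsilon^{1/(1+\beta)}$ gives an error of at most $(Lc_\beta+K_1)\varepsilon^{\beta/(1+\beta)}$.*

The second estimator minimizes $\Omega$ over the closed convex set
$$C_z=\begin{cases}\{u\in U_R:\ \mathcal E_z(u)\le\inf_{U_R}\mathcal E_z+K_1\varepsilon\},&1<p<2,\\[2pt] \overline{\operatorname{conv}}\,\{u\in U_R:\ \|\nabla\mathcal E_z(u)\|_*\le K_2\varepsilon\},&p\ge2.\end{cases}$$
For $p=2$, taking the closed convex hull changes nothing. A *constrained estimator* is any pair satisfying
$$\hat u\in C_z,\qquad\hat\xi\in\partial\Omega(\hat u),\qquad\langle u-\hat u,\hat\xi\rangle\ge-\varepsilon\quad\text{for all }u\in C_z.\tag{5}$$
This is the optimality condition for minimizing $\Omega$ over $C_z$, with tolerance $\varepsilon$. The tolerance guarantees existence without compactness. If $C_z$ is empty, the estimator is arbitrary. The definition does not involve $\beta$ or $c_\beta$.

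Define
$$\gamma=\gamma(p,\beta)=\begin{cases}\beta,&p=2,\\[2pt] \beta/(1+\beta),&p\ne2,\ \ \beta\le1/(p-1),\\[2pt] \beta(p-1)/p,&p>2,\ \ 1/(p-1)<\beta\le1.\end{cases}$$
These cases cover all $p>1$ and $0<\beta\le\bar\beta$.

**Theorem 2.** *Assume (A1), (A2), (B) and $\varepsilon\le1$. With probability at least $1-\delta$, pairs satisfying (5) exist, and every such pair obeys*
$$D_\Omega^{\hat\xi}(u_\rho,\hat u)\le C(1+c_\beta)\,\varepsilon^{\gamma}.$$
*For $p\ge2$, on the same event,*
$$D_\Omega^{\hat\xi}(u_\rho,\hat u)\le Cd_{\lambda_*}+\varepsilon,\qquad\lambda_*=\begin{cases}\varepsilon,&p=2,\\ \varepsilon^{1-1/p},&p>2.\end{cases}\tag{6}$$
*The constant $C$ depends only on $p,k,M,R,L$.*

The next theorem shows that both rates are exact at every level of complexity, already for the norm penalty.

**Theorem 3.** *Let $p>1$, $0<\beta\le\bar\beta$, and let $m^{-1/2}\le\varepsilon_m\le1$ for all $m$. There are an equivalent norm $\|\cdot\|$ on $\ell^1$, a countable discrete space $X$, an injective operator $A$, and finite families $\mathcal P_m$ of distributions with the following properties.*

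*With $\Omega=\|\cdot\|$, every $\rho\in\mathcal P_m$ satisfies (A1), (A2) and (B), and*
$$k,\ M,\ c_\beta,\ \|u_\rho\|\le C,\qquad\mathcal R_n\le C\varepsilon_m\sqrt{m/n}\quad\text{for all }n\ge1.\tag{7}$$

*(i) For every $m$ and every estimator, some $\rho\in\mathcal P_m$ satisfies*
$$\operatorname{Prob}\big\{D_\Omega^{\hat\xi}(u_\rho,\hat u)\ge c\,\varepsilon_m^{\gamma}\big\}\ge\tfrac14.$$

*(ii) For every $m\ge m_0$, some $\rho\in\mathcal P_m$ satisfies*
$$\operatorname{Prob}\big\{D_\Omega^{\xi_z^\lambda}(u_\rho,u_z^\lambda)\ge c\,\varepsilon_m^{\beta/(1+\beta)}\text{ for all }\lambda>0\big\}\ge\tfrac12.$$

*The positive constants $c,C,m_0$ depend only on $p$ and $\beta$.*

**Corollary 4.** *Fix $\delta<1/4$ and a sufficiently large $C_0$. Consider all problems satisfying (A1), (A2) and (B) with $k,M,R,L,c_\beta\le C_0$, and error bounds that hold with confidence $1-\delta$.*

*(a) Under the further condition $\mathcal R_n\le C_0n^{-1/2}$ for all $n$, the minimax error has order $m^{-\gamma/2}$. The worst-case error of optimally tuned Tikhonov regularization has order $m^{-\beta/(2+2\beta)}$. Thus Tikhonov regularization is minimax optimal exactly when $p\ne2$ and $\beta\le1/(p-1)$.*

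*(b) Without a condition on the complexity, the minimax error does not tend to zero.*

**Remark.** The space in Theorem 3 is an $\ell^1$-sum of finite-dimensional spaces, and each $S_x$ is supported on one summand. It therefore satisfies the topological assumptions of [13] for the weak* topology. Take $\varepsilon_m=1$. With $\lambda=m^{-1/(2(p+1+\beta))}$, the norm-penalty bound in [13, Theorem 2] tends to zero uniformly under (7). This contradicts part (ii).

## 4 Proofs

We first prove three lemmas. Lemma 5 controls the sampling error, and Lemma 6 gives the approximate symmetry needed for Theorem 2. Lemma 7 constructs the three-dimensional problem behind Theorem 3.

**Lemma 5.** *With probability at least $1-\delta$,*
$$\sup_{u,u'\in U_R}\big[(\mathcal E_z-\mathcal E_\rho)(u)-(\mathcal E_z-\mathcal E_\rho)(u')\big]\le K_1\varepsilon,\tag{8}$$
*and, if $p\ge2$,*
$$\sup_{u\in U_R}\|\nabla\mathcal E_z(u)-\nabla\mathcal E_\rho(u)\|_*\le K_2\varepsilon.\tag{9}$$

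*Proof.* We use two standard facts. Let $\mathcal G$ be a class of functions bounded in modulus by $b$. Symmetrization and McDiarmid's inequality [1] give, with probability at least $1-\delta/2$,
$$\sup_{g\in\mathcal G}\Big(\frac1m\sum_ig(z_i)-\int g\,d\rho\Big)\le2\,\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\tau_ig(z_i)+b\sqrt{\frac{2\ln(2/\delta)}m}.$$
Next, let $g_i$ be real functions and $\phi_i$ be $\mathbb R^d$-valued functions on a countable set, with $g_i(s)-g_i(s')\le|\phi_i(s)-\phi_i(s')|_2$. Maurer's contraction inequality [14] states that, for independent uniform signs,
$$\mathbb E\sup_s\sum_i\tau_ig_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\tau_{ij}\phi_i(s)_j.$$
Our measurability assumption reduces all suprema below to countable ones.

For (8), take $g=|y-Au|^p-|y-Au'|^p$. The loss is $pT^{p-1}$-Lipschitz on $[-T,T]$. Hence we may take $b=2kRpT^{p-1}$, and the Rademacher average is at most $2\sqrt2\,pT^{p-1}R\mathcal R_m$. Since $4\sqrt2\le6$, this proves (8).

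For (9), take $g=\psi(Au-y)Av$ with $u\in U_R$ and $v\in U_1$, so that $b=pkT^{p-1}$. This expression is Lipschitz in $Au$ with constant $L_1=p(p-1)kT^{p-2}$, and in $Av$ with constant $L_2=pT^{p-1}$. Apply contraction with
$$\phi_i=\sqrt2\big(L_1(Au)(x_i),\,L_2(Av)(x_i)\big).$$
The Rademacher average is at most $2(L_1R+L_2)\mathcal R_m\le2p^2T^{p-1}\mathcal R_m$. This proves (9). ∎

**Lemma 6.** *Let $p\ge2$, $a\in\mathbb R$ and $\Gamma(s)=\psi(a+s)-\psi(a)$. For all $s,t\in\mathbb R$,*
$$|t\Gamma(s)-s\Gamma(t)|\le C_p\Big(s\Gamma(s)+|s|\big(t\Gamma(t)\big)^{1-1/p}\Big).$$
*The constant depends only on $p$, and $C_2=0$.*

*Proof.* For $p=2$ we have $\Gamma(s)=2s$, so the left side vanishes. Let $p>2$. Write $\Gamma(s)=sH(s)$, where
$$H(s)=p(p-1)\int_0^1|a+\theta s|^{p-2}\,d\theta.$$
As a function of $(a,s)$, this is continuous, positively homogeneous of degree $p-2$, and positive away from the origin. Thus $H(s)\asymp(|a|+|s|)^{p-2}$, with constants depending only on $p$.

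We must bound $|st|\,|H(s)-H(t)|$. If $|t|\le|s|$, it is at most $Cs^2H(s)=Cs\Gamma(s)$.

If $|s|<|t|$, put $\Lambda=|a|+|t|$. Then
$$|H(s)-H(t)|\le C|t|\Lambda^{p-3}.$$
For $|t|\le|a|/2$, this follows from the mean value theorem, because $|a+s'|\asymp\Lambda$ whenever $|s'|\le|t|$. For $|t|>|a|/2$, it follows from $H(s),H(t)\le C\Lambda^{p-2}$ and $\Lambda\le3|t|$. Finally,
$$t^2\Lambda^{p-3}=(t^2\Lambda^{p-2})^{1-1/p}(|t|/\Lambda)^{2/p}\le C\big(t\Gamma(t)\big)^{1-1/p}.\qquad∎$$

The lower bounds use the even, strictly convex function
$$\Phi(\theta)=|\theta-1|^p+|\theta|^p+|\theta+1|^p.$$
On $[0,1]$ we have $\psi(1+\theta)-\psi(1-\theta)\asymp\theta$. Therefore
$$\Phi'(\theta)=\psi(\theta)+\psi(1+\theta)-\psi(1-\theta)\asymp\theta^{1/\bar\beta},\qquad0\le\theta\le1.\tag{10}$$
Given $r\in(0,1]$, we set
$$\lambda_0=r^{1/\beta},\qquad\alpha=\lambda_0r^{-1/\bar\beta}\le1.\tag{11}$$
In Lemma 7 and the proof of Theorem 3, constants depend only on $p$ and $\beta$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual coordinate norms.

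**Lemma 7.** *For $0<\varepsilon\le1$, there are functions $F,G$ of $q=(v,t,s)\in\mathbb R^3$, both even in $v$, with the following properties.*

*(a) $F$ is a sum of at most six terms $|f(q)|^p$. The function $G$ is a maximum of finitely many functions $g_i$, one of which is zero, and $G(0)=0$. All $f$ and $g_i$ are affine, with coefficients and constant terms in $[-1,1]$.*

*(b) For $\sigma=\pm1$, the function $F_\sigma(q)=F(q)+\varepsilon|(v-3\sigma)/2|^p$ is strictly convex. Its minimum $F_*$ is at most $5$ and does not depend on $\sigma$.*

*(c) For $\mu\ge0$, the minimizer $q_\mu$ of $F_\sigma+\mu G$ satisfies $|q_\mu|_1\le3$ and $|q_\mu-q_0|_1\le C\mu^\beta$. Moreover, $q_0=(\sigma v_*,0,0)$ with $v_*$ independent of $\sigma$, and $c\varepsilon^\gamma\le G(q_0)\le3$.*

*Proof.* Take $r=\varepsilon^\gamma$ in (11). By symmetry it suffices to treat $\sigma=1$.

*The case $p=2$.* Here $\lambda_0=\varepsilon$ and $\alpha=\varepsilon/r\ge\varepsilon$. Put
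$$F=\tfrac14(\alpha-\varepsilon)v^2+t^2+s^2,\qquad G=|v|.$$
Then $F_*\le F_1(0)\le9/4$ and $q_\mu=\big(r(3-2\mu/\lambda_0)_+,0,0\big)$. Thus $G(q_0)=3r$ and
$$|q_\mu-q_0|_1\le3r\min\{1,\mu/\lambda_0\}\le3\mu^\beta.$$

*The case $p\ne2$.* Let $\iota=\operatorname{sgn}(2-p)$, and define
$$\kappa(\theta)=\frac{\psi(1)+\psi(\iota\theta)-\psi(1+\iota\theta)}{2\Phi'(\theta)},\qquad0<\theta\le\tfrac12.$$
For $p<2$, the numerator is $p\big(1+\theta^{p-1}-(1+\theta)^{p-1}\big)$. It is positive and at most $\psi(\theta)$, and $\kappa(0+)=1/2$. For $p>2$, the numerator is $p\big(1-\theta^{p-1}-(1-\theta)^{p-1}\big)$. It is positive and at most $\psi(1)-\psi(1-\theta)$, and $\kappa(0+)=1/4$. By continuity and (10), in both cases
$$0<c_0\le\kappa(\theta)\le\tfrac12$$
for a constant $c_0$ depending only on $p$.

Let $b=\max\{r,\varepsilon^{1/p}\}$. If $\beta\le1/(p-1)$, then $b=r$ and $\lambda_0r=\varepsilon$. Otherwise $b=\varepsilon^{1/p}$, $\lambda_0=\varepsilon^{1-1/p}$ and $\bar\beta=1$. In both cases,
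$$b(\lambda_0r/\varepsilon)^{\bar\beta}=r.\tag{12}$$
Write $\theta=t/b$ and $\omega(v)=\max\{c_0|v|,\ |v|-1+c_0\}$. Define
$$F=\varepsilon\Big(\big|\iota\theta+\tfrac{1+v}2\big|^p+\big|\iota\theta+\tfrac{1-v}2\big|^p+|\iota\theta-1|^p\Big)+\alpha\Phi(s),$$
$$G=\big(r\omega(v)-r\theta-s\big)_+.$$
Property (a) holds because $\varepsilon^{1/p}/b$, $r/b$ and $\alpha$ are at most $1$. The function $F_1$ is strictly convex and has zero gradient at $q_0=(1,0,0)$. Hence $F_*=3\varepsilon+2\alpha\le5$ and $G(q_0)=c_0r$.

We now compute $q_\mu$. For $0<\theta\le1/2$, differentiation gives
$$\nabla F_1(1,b\theta,s)=\big(-\varepsilon\kappa(\theta)\Phi'(\theta),\ \varepsilon\Phi'(\theta)/b,\ \alpha\Phi'(s)\big).$$
Define $\theta_\mu,s_\mu\ge0$ by $\varepsilon\Phi'(\theta_\mu)=\mu r$ and $\alpha\Phi'(s_\mu)=\mu$. Both increase continuously from $0$ to $\infty$. Let $\mu_1$ solve $r\theta_\mu+s_\mu=c_0r$.

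For $0<\mu\le\mu_1$ we have $\theta_\mu\le1/2$, $s_\mu\le r/2$, and
$$-\nabla F_1(1,b\theta_\mu,s_\mu)=\mu\big(r\kappa(\theta_\mu),\,-r/b,\,-1\big).$$
At this point the expression inside the positive part in $G$ is nonnegative, and $\kappa(\theta_\mu)\in[c_0,1]=\partial\omega(1)$. The displayed vector therefore lies in $\mu\,\partial G$. This proves that $q_\mu=(1,b\theta_\mu,s_\mu)$.

For $\mu>\mu_1$ we have $q_\mu=q_{\mu_1}$, since that point minimizes both $F_1+\mu_1G$ and $G$. In particular, $|q_\mu|_1\le2$ for all $\mu$.

It remains to bound $|q_\mu-q_0|_1$ for $\mu\le\mu_1$. By (10) and (11), $\mu=\alpha\Phi'(s_\mu)\le C\lambda_0$. Using (12) as well,
$$b\theta_\mu+s_\mu\le Cb(\mu r/\varepsilon)^{\bar\beta}+C(\mu/\alpha)^{\bar\beta}\le Cr(\mu/\lambda_0)^{\bar\beta}\le Cr(\mu/\lambda_0)^\beta=C\mu^\beta.\qquad∎$$

**Proof of Theorem 1.** Work on the event of Lemma 5, and let $\lambda>K_1\varepsilon$.

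Suppose that $\Omega(u_z^\lambda)>\Omega(u_\rho)+1$. The segment from $u_\rho$ to $u_z^\lambda$ then contains a point $u$ with $\Omega(u)=\Omega(u_\rho)+1$. This point lies in $U_R$, and convexity gives $J_z(u)\le J_z(u_\rho)$. But (8) gives $J_z(u)-J_z(u_\rho)\ge\lambda-K_1\varepsilon>0$, a contradiction. Hence $u_z^\lambda\in U_R$.

By (3), convexity of $\mathcal E_z$, (8) and (4),
$$\begin{aligned}\lambda D_\Omega^{\xi_z^\lambda}(u_\rho,u_z^\lambda)&=\lambda\Omega(u_\rho)-\lambda\Omega(u_z^\lambda)+\langle u_\rho-u_z^\lambda,\nabla\mathcal E_z(u_z^\lambda)\rangle\\&\le J_z(u_\rho)-J_z(u_z^\lambda)\\&\le J_\rho(u_\rho)-J_\rho(u_z^\lambda)+K_1\varepsilon\ \le\ \lambda Ld_\lambda+K_1\varepsilon.\end{aligned}$$
Divide by $\lambda$ and apply (A2). ∎

**Proof of Theorem 2.** Work on the event of Lemma 5. Then $u_\rho\in C_z$, by (8) for $p<2$ and by (9) for $p\ge2$.

*Existence.* The function $\Omega$ is continuous and bounded below on the nonempty complete set $C_z$. Ekeland's principle [7] gives a point $\hat u\in C_z$ that minimizes $\Omega+\frac\varepsilon{2R}\|\cdot-\hat u\|$ over $C_z$. The subdifferential sum rule gives $\hat\xi\in\partial\Omega(\hat u)$ with
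$$\langle u-\hat u,\hat\xi\rangle\ge-\tfrac\varepsilon{2R}\|u-\hat u\|\ge-\varepsilon\qquad(u\in C_z).$$

*A bound for all $p$.* For any pair satisfying (5), the choice $u=u_\rho$ gives
$$D_\Omega^{\hat\xi}(u_\rho,\hat u)\le\Omega(u_\rho)-\Omega(\hat u)+\varepsilon.\tag{13}$$
We claim that $\mathcal E_\rho(u)-\mathcal E_\rho(u_\rho)\le C\varepsilon$ on $C_z$. For $p<2$, this follows from (8). For $p\ge2$, let $C_z^0$ be the set whose closed convex hull defines $C_z$. By (9), each $u\in C_z^0$ satisfies
$$\|\nabla\mathcal E_\rho(u)\|_*\le2K_2\varepsilon,\qquad\mathcal E_\rho(u)-\mathcal E_\rho(u_\rho)\le\langle u-u_\rho,\nabla\mathcal E_\rho(u)\rangle\le4RK_2\varepsilon.\tag{14}$$
The claim extends to $C_z$ by convexity and continuity of $\mathcal E_\rho$.

Combining the claim with (4) and (13), we obtain
$$D_\Omega^{\hat\xi}(u_\rho,\hat u)\le Ld_\lambda+C\varepsilon/\lambda+\varepsilon\qquad\text{for every }\lambda>0.$$
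The choice $\lambda=\varepsilon^{1/(1+\beta)}$ gives the bound $C(1+c_\beta)\varepsilon^{\beta/(1+\beta)}$.

*The bound (6).* Let $p\ge2$, $\lambda=\lambda_*$ and $h_\lambda=u_\rho^\lambda-u_\rho$. Monotonicity of $\nabla\mathcal E_\rho$, the subgradient inequality and (4) give
$$0\le\langle h_\lambda,\nabla\mathcal E_\rho(u_\rho^\lambda)\rangle=\lambda\langle u_\rho-u_\rho^\lambda,\xi_\rho^\lambda\rangle\le\lambda Ld_\lambda.\tag{15}$$
We also have $\Omega(\hat u)\ge\Omega(u_\rho^\lambda)+\langle\hat u-u_\rho^\lambda,\xi_\rho^\lambda\rangle$. With (4) and the lower bound in (15), this yields
$$\Omega(u_\rho)-\Omega(\hat u)\le Ld_\lambda+\lambda^{-1}\langle\hat u-u_\rho,\nabla\mathcal E_\rho(u_\rho^\lambda)\rangle.\tag{16}$$

Let $u\in C_z^0$ and $h=u-u_\rho$. Apply Lemma 6 with
$$a=(Au_\rho)(x)-y,\qquad s=(Ah_\lambda)(x),\qquad t=(Ah)(x),$$
and integrate. Since $\nabla\mathcal E_\rho(u_\rho)=0$ and $|s|\le kd_\lambda$, Jensen's inequality gives
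$$\langle h,\nabla\mathcal E_\rho(u_\rho^\lambda)\rangle\le\langle h_\lambda,\nabla\mathcal E_\rho(u)\rangle+C_p\Big(\langle h_\lambda,\nabla\mathcal E_\rho(u_\rho^\lambda)\rangle+kd_\lambda\langle h,\nabla\mathcal E_\rho(u)\rangle^{1-1/p}\Big).$$
By (14) and (15), the right side is at most
$$d_\lambda\Big(2K_2\varepsilon+C_pL\lambda+C_pk(4RK_2\varepsilon)^{1-1/p}\Big)\le C\lambda d_\lambda.$$
Here we used the definition of $\lambda_*$ and, for $p=2$, the fact that $C_2=0$.

The left side is affine and continuous in $u$. The bound therefore holds on all of $C_z$, and in particular at $\hat u$. Now (13) and (16) give (6). By (A2), (6) gives the remaining two cases of $\gamma$. ∎

**Proof of Theorem 3.** Fix $m$, and write $\varepsilon=\varepsilon_m$ and $N=\lceil4e^{m\varepsilon}\rceil$. We build one finite-dimensional space for each assertion and join the spaces at the end.

We specify distributions through their risks. A *term* is a random pair $(S,y)$ with finitely many values, where $S$ is a linear functional. Its risk is $\mathbb E|y-S(u)|^p$. Given $l$ terms, choose one uniformly, draw $(S,y)$ from it, and multiply the pair by $l^{1/p}$. We regard the functional as a design point $x$ and set $(Au)(x)=x(u)$. The risk of this distribution is the sum of the $l$ risks. We always have $l\le10$.

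*Step 1: the space and distributions for (i).* Take $F$ and $G$ from Lemma 7. For an affine function $g$ of $q$, let $\tilde g(w,q)$ be the linear function with $\tilde g(1,q)=g(q)$. For $u=(w,q,\nu)\in\mathbb R\times\mathbb R^3\times\mathbb R^N$, define
$$\|u\|=\max\Big\{\max_i|4w+\tilde g_i(w,q)|,\ |q|_1,\ |\nu|_1\Big\}.$$
By Lemma 7(a), this is a norm with $\frac13|u|_1\le\|u\|\le5|u|_1$. Since $|g_i(q)|\le4$ when $|q|_1\le3$,
$$\|(1,q,\nu)\|\ge4+G(q),\quad\text{with equality if }|q|_1\le3\text{ and }|\nu|_1\le3.\tag{17}$$

For $\sigma=\pm1$ and $1\le j\le N$, define $\rho_{\sigma,j}$ by the following terms.

- Three deterministic terms have risks $5|w-2|^p$, $5|w-1|^p$ and $(5-F_*)|w|^p$.
- Each summand $|f|^p$ of $F$ gives a deterministic term with risk $|\tilde f(w,q)|^p$.
- The last term has response zero. Its functional is zero with probability $1-\varepsilon$. With probability $\varepsilon/2$ each, it is
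$$\langle\eta,\nu\rangle-3\eta_jw\qquad\text{or}\qquad\langle\eta,\nu\rangle-\sigma\eta_jv,\tag{18}$$
where $\eta$ is uniform on $\{-1,1\}^N$.

By strict convexity of $|\cdot|^p$, the last risk is at least $\varepsilon|(v-3\sigma w)/2|^p$. Equality holds exactly when $\nu=\frac12(3w+\sigma v)\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Thus, for $\rho=\rho_{\sigma,j}$ and $w\ne0$,
$$\mathcal E_\rho(u)\ge5\Phi(w-1)+|w|^p\big(F_\sigma(q/w)-F_*\big),\tag{19}$$
with equality exactly at that $\nu$. By continuity, $\mathcal E_\rho(u)\ge5\Phi(w-1)$ for all $w$.

Let $v_\mu$ be the first coordinate of $q_\mu$, and put
$$\bar u_\mu=\big(1,\ q_\mu,\ \tfrac12(3+\sigma v_\mu)\mathbf e_j\big).$$
The unique risk minimizer is $u_\rho=\bar u_0$. Comparing $q_\mu$ with $q_0$ gives $G(q_\mu)\le G(q_0)\le3$. The same comparison, together with (17) and Lemma 7(c), gives
$$0\le F_\sigma(q_\mu)-F_*\le3\mu,\qquad\|\bar u_\mu\|=4+G(q_\mu)\le7,\qquad\|\bar u_\mu-u_\rho\|\le C\mu^\beta.\tag{20}$$

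*Step 2: verification of (A2).* Write $u_\rho^\lambda=(w,q,\nu)$. Comparison with $u_\rho$ gives
$$\|u_\rho^\lambda\|\le7,\qquad5\big(\Phi(w-1)-\Phi(0)\big)\le7\lambda.$$
Hence there is a constant $c_1>0$ such that $|w-1|\le1/2$ for $\lambda\le c_1$. For $\lambda>c_1$, we simply have $d_\lambda\le14\le C\lambda^\beta$.

Let $\lambda\le c_1$ and $\mu=\lambda w^{1-p}$. By (17) and (19), all $q'$ and $\nu'$ satisfy
$$J_\rho(w,q',\nu')\ge5\Phi(w-1)+4\lambda w+w^p\big(F_\sigma(q'/w)+\mu G(q'/w)-F_*\big).$$
The right side is minimized only at $q'=wq_\mu$. For this $q'$, equality holds exactly at the point $w\bar u_\mu$. Therefore $u_\rho^\lambda=w\bar u_\mu$.

Keep $\mu$ fixed. The derivative of $w'\mapsto J_\rho(w'\bar u_\mu)$ vanishes at $w'=w$. With (20), this gives
$$5\Phi'(1-w)=pw^{p-1}\big(F_\sigma(q_\mu)-F_*\big)+\lambda\|\bar u_\mu\|\in[0,(3p+7)\lambda].$$
By (10), $0\le1-w\le C\lambda^{\bar\beta}$. Since $\mu\le2^{p-1}\lambda$,
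$$d_\lambda\le7(1-w)+C\mu^\beta\le C\lambda^\beta.$$

*Step 3: proof of (i).* Define a reference distribution $Q$ by replacing the coefficients $\eta_j$ and $\sigma\eta_j$ of $3w$ and $v$ in (18) with an independent uniform sign $\zeta$. Then $Q$ depends on neither $\sigma$ nor $j$.

We may reveal to the estimator which term and which branch produced each observation. The density of $\rho_{\sigma,j}$ with respect to $Q$ is then $1+\zeta\eta_j$ on the first branch of (18), $1+\sigma\zeta\eta_j$ on the second, and $1$ elsewhere. For fixed $\sigma$, two such densities have inner product $1$ in $L^2(Q)$ if their indices differ. Each has squared norm at most $1+\varepsilon$.

The mixture $P_\sigma=N^{-1}\sum_j\rho_{\sigma,j}^{\otimes m}$ therefore satisfies
$$\int\Big(\frac{dP_\sigma}{dQ^{\otimes m}}-1\Big)^2dQ^{\otimes m}\le\frac{(1+\varepsilon)^m-1}N\le\frac14.$$
By the Cauchy–Schwarz inequality, $|P_\sigma(E)-Q^{\otimes m}(E)|\le1/4$ for every event $E$.

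Let $u_{\sigma,j}$ be the target of $\rho_{\sigma,j}$, and let $\Delta=G(q_0)\ge c\varepsilon^\gamma$. Every target has norm $4+\Delta$. The midpoint of $u_{1,j}$ and $u_{-1,j'}$ has the form $(1,0,\nu)$ with $|\nu|_1\le3$, so its norm is $4$. By (2), every estimator satisfies
$$D_\Omega^{\hat\xi}(u_{1,j},\hat u)+D_\Omega^{\hat\xi}(u_{-1,j'},\hat u)\ge2(4+\Delta)-8=2\Delta.$$
Hence the two events $E_\sigma=\{\min_jD_\Omega^{\hat\xi}(u_{\sigma,j},\hat u)<\Delta\}$ are disjoint. One of them has $Q^{\otimes m}$-probability at most $1/2$, and for that sign $P_\sigma(E_\sigma)\le3/4$. Consequently $\rho_{\sigma,j}^{\otimes m}(E_\sigma)\le3/4$ for some $j$. This proves (i) on the first space.

*Step 4: the space and distribution for (ii).* Now take $r=\varepsilon^{\beta/(1+\beta)}$ in (11), so that $\lambda_0r=\varepsilon$. On $\mathbb R\times\mathbb R\times\mathbb R^N$, use the norm
$$\|(w,s,\nu)\|=\max\{|w|,|\nu|_1\}+|s|$$
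and the risk
$$\mathcal E_\rho(w,s,\nu)=\Phi(w-1)+\alpha\Phi(s-r)+\varepsilon\,\mathbb E|3\zeta-\langle\eta,\nu\rangle|^p.$$
The first two summands give six deterministic terms. With probability $\varepsilon$, the seventh term has functional $\langle\eta,\nu\rangle$ and response $3\zeta$, where $\zeta$ is an independent uniform sign. Otherwise it is the zero pair.

The last summand is even and strictly convex in $\nu$. Hence $u_\rho=(1,r,0)$ and $u_\rho^\lambda=(w,s,0)$, where
$$0\le w\le1,\qquad0\le s\le r,\qquad\Phi'(1-w)\le\lambda,\qquad\alpha\Phi'(r-s)\le\lambda.$$
By (10) and (11),
$$d_\lambda\le C\min\{1,\lambda^{\bar\beta}\}+Cr\min\{1,(\lambda/\lambda_0)^{\bar\beta}\}\le C\lambda^\beta.$$
Thus (A2) holds.

*Step 5: proof of (ii).* The empirical risk is a sum of separate functions of $w$, $s$ and $\nu$. Call the second function $W(s)$. Let $I$ index the nonzero draws from the seventh term. Consider the following three events.

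1. $|W'(0)|\le C_1\lambda_0$.
2. $m\varepsilon/14\le|I|\le m\varepsilon$.
3. Some coordinate $j$ satisfies $\eta_{ij}=\zeta_i$ for all $i\in I$.

The variable $W'(0)$ is an average of $m$ independent bounded variables with mean $-\alpha\Phi'(r)=O(\lambda_0)$. Also $m^{-1/2}\le\varepsilon\le\lambda_0$. By Chebyshev's inequality, the first event has probability at least $0.9$ for a suitable $C_1$.

The variable $|I|$ is binomial with mean $m\varepsilon/7\ge\sqrt m/7$. So the second event has probability at least $0.9$ for $m\ge m_0$. Given $I$ with $|I|\le m\varepsilon$, the third event fails with probability $(1-2^{-|I|})^N\le e^{-4}$. Hence all three events hold with probability at least $1/2$. We assume that they do.

Write $u_z^\lambda=(w,s,\nu)$ and $\xi_z^\lambda=(\xi_w,\xi_s,\xi_\nu)$. By (2), the error is
$$D=(1-\xi_w)+r(1-\xi_s),\qquad\text{where }|\xi_s|\le1\text{ and }|\xi_w|+|\xi_\nu|_\infty\le1.$$

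If $\lambda\ge2C_1\lambda_0$, then $W(s)+\lambda|s|$ is minimized only at $s=0$. Thus $\xi_s=-W'(0)/\lambda\le1/2$, and $D\ge r/2$.

Let $\lambda<2C_1\lambda_0$. If $\xi_w\le0$, then $D\ge1\ge r$. If $\xi_w>0$, the identity
$$\xi_ww+\langle\nu,\xi_\nu\rangle=\max\{|w|,|\nu|_1\}$$
forces $w\ge|\nu|_1$. The $w$-part of $\mathcal E_z$ is nondecreasing on $[2,\infty)$, and its derivative at $w$ is $-\lambda\xi_w<0$. Hence $|\nu|_1\le w<2$.

It follows that each residual $3\zeta_i-\langle\eta_i,\nu\rangle$, $i\in I$, has sign $\zeta_i$ and modulus at least $1$. For the coordinate $j$ in the third event,
$$\lambda(\xi_\nu)_j=\frac7m\sum_{i\in I}\psi\big(3\zeta_i-\langle\eta_i,\nu\rangle\big)\zeta_i\ge\frac{7|I|}m\ge\frac\varepsilon2.$$
Therefore
$$D\ge1-\xi_w\ge(\xi_\nu)_j\ge\frac\varepsilon{4C_1\lambda_0}=\frac r{4C_1}.$$
This proves (ii) on the second space.

*Step 6: complexity and assembly.* In both spaces, the dual norm is at most $3|\cdot|_\infty$. All responses and all coordinates of the design functionals are bounded by $C$. This bounds $k$ and $M$, and we have seen that $\|u_\rho\|\le7$.

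There are at most four coordinates outside $\nu$. They contribute at most $C/\sqrt n$ to $\mathcal R_n$. The $\nu$-coordinates of a design point vanish outside an event of probability at most $\varepsilon$. Apply the standard maximal inequality
$$\mathbb E\max_{j\le N}\Big|\sum_i\tau_ia_{ij}\Big|\le\sqrt{2\ln(2N)}\,\max_j\Big(\sum_ia_{ij}^2\Big)^{1/2}$$
conditionally on the design, and then Jensen's inequality. We obtain
$$\mathcal R_n\le\frac C{\sqrt n}+C\sqrt{\frac{\varepsilon\ln(2N)}n}\le C\varepsilon\sqrt{m/n},$$
because $\ln(2N)\le4m\varepsilon$ and $\varepsilon\sqrt m\ge1$. This proves (7).

Finally, let $B_1$ be the $\ell^1$-sum of the two spaces over all $m$. Its norm lies between $\frac13|\cdot|_1$ and $5|\cdot|_1$. Let $X$ consist of all the design functionals and all coordinate functionals, extended by zero to the other summands. Then $A$ is injective. Let $\mathcal P_m$ consist of the distributions constructed for $m$.

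Each distribution involves only one summand. Its penalized minimizers vanish on all the others, and we choose $u_\rho$ to do so too. By (2), the error depends only on the restriction of $\hat\xi$ to that summand, and this restriction has dual norm at most $1$. All the preceding conclusions therefore hold in $B_1$. ∎

**Proof of Corollary 4.** For the upper bounds in (a), apply Theorems 1 and 2 with $\varepsilon=C_0\big(1+\sqrt{\ln(2/\delta)}\big)m^{-1/2}$ and $m$ large. For the lower bounds, apply Theorem 3 with $\varepsilon_m=m^{-1/2}$. The exponents $\gamma$ and $\beta/(1+\beta)$ agree exactly in the stated range. Part (b) is Theorem 3(i) with $\varepsilon_m=1$. ∎

## 5 Illustration

We consider a trigonometric version of the example in [13]. Let $B_1=\ell^1$, let $\Omega$ be its usual norm, and take $p=2$. Let $x$ be uniform on $[0,1]$, and put
$$Au=\sum_{j\ge1}j^{-1}u_j\phi_j,\qquad\phi_j(x)=\sqrt2\cos(\pi jx).$$
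The response is $(Au_\rho)(x)$ plus bounded, conditionally centered noise. Assumption (A1) holds with $k=\sqrt2$. Bounding the supremum norm by the Euclidean norm gives
$$\mathcal R_m\le\Big(\frac1m\sum_jj^{-2}\Big)^{1/2}=\frac\pi{\sqrt{6m}}.$$

By orthonormality, $u_\rho^\lambda$ is obtained by soft thresholding, and
$$d_\lambda=\sum_j\min\{|u_{\rho,j}|,\ \lambda j^2/2\}.$$
If $|u_{\rho,j}|\le j^{-a}$ with $a>1$, splitting the sum at $j=\lambda^{-1/(a+2)}$ proves (A2) with $\beta=(a-1)/(a+2)$. If $u_\rho$ has finite support, (A2) holds with $\beta=1$. The resulting upper rates are as follows.

| $u_{\rho,j}$ | $\beta$ | Stated in [13] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| $j^{-2}$ | $1/4$ | $m^{-1/26}$ | $m^{-1/10}$ | $m^{-1/8}$ |
| $j^{-4}$ | $1/2$ | $m^{-1/14}$ | $m^{-1/6}$ | $m^{-1/4}$ |
| finite support | $1$ | $m^{-1/8}$ | $m^{-1/4}$ | $m^{-1/2}$ |

## 6 Conclusion and future work

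Under the approximation condition of [13], the minimax Bregman error at complexity level $\varepsilon$ has order $\varepsilon^{\gamma(p,\beta)}$. The worst-case Tikhonov error has order $\varepsilon^{\beta/(1+\beta)}$. The upper and lower bounds match without logarithmic factors. The exponent $\gamma$ is discontinuous at $p=2$, where the symmetry in Lemma 6 is exact.

These are worst-case statements. The hard distributions depend on $m$, and they use both an unknown design and a misspecified model, as the setting of [13] permits. Particular spaces, penalties or noise distributions can allow faster rates, as in [2, 15]. It remains open to determine the minimax exponent under (A2) when the design is known or the model is well specified. It would also be useful to replace the convex hull for $p>2$ by a constraint that is easier to compute.
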